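# Revealed Preference without Identities: Learning Latent Item Features and Personalized Preferences from Anonymous Choices

Claude

*Autonomous unpublished manuscript*

We study how to learn a low-rank model of heterogeneous preferences when no customer is ever recognized twice. Each record consists of a small random assortment and the one item chosen from it. Customers carry no labels and items carry no observed features. The distributions of tastes and of utility shocks are both unknown and nonparametric.

For any fixed rank, and a catalog whose latent features fill out a region, we show that choices among three items suffice. A polynomial-time algorithm recovers the features of all $n$ items from $T$ records, up to one affine map, with maximum error $O(\sqrt{n\log n/T})$. This rate would be optimal even if every customer's tastes were revealed. One further step attains, for each item, the Cramér–Rao bound of an oracle that knows both distributions and all other items. Under logit shocks, the same data predict choices from every assortment, and the repeated choices of a single customer, with polynomially small error. Anonymous choices between two items, in contrast, can carry no information at all.

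## 1. INTRODUCTION

A firm that tailors its assortments needs to know which products appeal to the same people. Low-rank choice models express this knowledge geometrically. Each item has a short vector of latent features, each customer has a vector of tastes, and utility is their inner product plus noise. Once the features are known, a few choices reveal a customer's tastes. The hard part is learning the features.

Kallus and Udell [2016] showed that features and tastes can be learned together from transactions, by treating the matrix of utilities as a low-rank matrix to be completed. With $m$ customer types and $n$ items, their method needs on the order of $(m+n)\log(m+n)$ choices, each labeled with its type. Their model is most credible when a type is a single person. Yet many people buy only once, and many transactions cannot be attributed to anyone. Then $m$ is at least the number of observations, and no row of the matrix can be estimated.

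What remains is a mixed logit model in which neither the product characteristics nor the mixing distribution is known. It is not evident that this model can be learned. Collaborative filtering normally relates two items by seeing one person respond to both, whereas here each person makes one choice and leaves.

We show that it can be learned, at the same rate as if the tastes were observed. Two facts drive the result. First, a customer who chooses one item out of three has *rejected two*, and the frequency of joint rejections yields a smooth but distorted map of the catalog. Second, the marginal customers who tie among three items are the same whichever item's demand we differentiate. This symmetry determines the Jacobian of the distortion, so the distortion can be integrated away.

### 1.1. Related Work

*Low-Rank Preference Learning.* Kallus and Udell [2016; 2020] and Negahban et al. [2018] bound the Frobenius error of nuclear-norm estimators. Fan et al. [2025] obtain entrywise bounds and confidence intervals from pairwise comparisons. These results require labeled users, a known link, and a growing number of observations per user. The econometric theory of nonlinear factor models likewise uses long panels [Chen et al. 2021]. Closest in aim is one-sided matrix completion [Cao et al. 2023; Zhang et al. 2026], which recovers item factors from as few as two *real-valued* entries per row. It relies on the product of two entries being unbiased for a low-rank Gram matrix. Choices are nonlinear in the factors, and we have only one per customer.

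*Mixtures and Correlated Utilities.* Mixtures of two multinomial logits can be learned from small assortments under suitable conditions [Chierichetti et al. 2018; Tang 2020]. Oh and Shah [2014] handle larger finite mixtures given several comparisons per user. Cherapanamjeri et al. [2025] prove that best-of-three data identify a correlated probit model and that pairs do not, and they give an efficient estimator. Their model is Gaussian, with a general $n\times n$ covariance. For unrestricted random utility models, predicting all assortments requires observing assortments of size $\Omega(\sqrt n)$ [Chierichetti et al. 2024].

*Identification of Demand.* Inferring a latent product map from panel data goes back at least to Elrod [1988]. With *observed* characteristics, Fox et al. [2012] identify the taste distribution by reading its moments from derivatives of demand, and Fox et al. [2011] estimate it by least squares on a grid. Sec. 6 uses both ideas. Allen and Rehbeck [2019] identify utility indices from ratios of derivatives in observed covariates, using Slutsky symmetry. Our identity (6) is a relative of theirs, applied in coordinates that must themselves be learned. Scheid et al. [2026] leave the taste distribution unrestricted, with the low-rank logit as an example, and study bounds under partial identification.

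We know of no earlier recovery guarantee for latent item features from unlabeled single choices under a nonparametric taste distribution.

### 1.2. Contributions

— Theorem 3.1 recovers every item's features from anonymous choices, with no dependence on the number of types.

— Theorem 3.2 shows that not knowing the taste and shock distributions costs nothing to first order.

— Theorem 3.3 shows that, under logit shocks, the same data evaluate every assortment and every short-horizon personalization policy.

— Proposition 7.1 shows that the rate is optimal, that pairs do not suffice, and that some richness of the catalog is necessary.

## 2. PROBLEM STATEMENT AND ALGORITHM

Item $j\in\{1,\dots,n\}$ has unknown features $x_j\in\mathbb R^r$. A customer of type $i$ has tastes $u_i\in\mathbb R^r$ and a shock distribution function $F_i$. At times $t=1,\dots,T$, a type $i_t$ is drawn independently from an unknown distribution on a finite or infinite set. The customer sees an independent, uniformly random set $S_t$ of $K$ items and chooses

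$$j_t=\arg\max_{j\in S_t}\,(u_{i_t}\cdot x_j+\zeta_{tj}),\qquad \zeta_{tj}\ \text{iid from } F_{i_t}. \tag{1}$$

We observe only $(S_t,j_t)$. With standard Gumbel shocks, which we call the *logit case*, this is the model of Kallus and Udell [2016] with the labels $i_t$ erased.

Write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\mathbb B(x,s)$ for a closed ball. We assume the following, for constants $\gamma\ge1$, $\kappa\in(0,1)$ and $\Lambda_1,\Lambda_2,\dots$.

**(A1)** $|u_i|\le\gamma$ for all $i$, and $\mathbb E[u_{i_t}u_{i_t}^T]\succeq\kappa I$.

**(A2)** Each $F_i$ is smooth, with $\|F_i^{(k)}\|_\infty\le\Lambda_k$ for $k\ge1$ and $F_i'\ge\kappa$ on $[-2\gamma-1,2\gamma+1]$.

**(A3)** The features lie in a compact connected set $\Omega\subseteq\mathbb B(0,1)$. For every $x\in\Omega$ and $0<s\le1$, the set $\Omega\cap\mathbb B(x,s)$ contains a ball of radius $\kappa s$. If $s\ge n^{-\kappa}$, it also contains at least $\kappa s^rn$ items.

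Throughout, $c$, $C$ and the constants in $O(\cdot)$ are positive, may change between occurrences, and depend only on $r,K,\gamma,\kappa$ and the $\Lambda_k$. The algorithm is given these parameters. It is not given $\Omega$, the $F_i$, or the taste distribution. We set

$$\epsilon=\sqrt{n\log n/T}.$$

*Discussion.* An invertible affine change of the features can be absorbed by the tastes, so we can only hope to recover the features up to such a map. Assumption (A1) says that all $r$ features matter. It allows one taste coordinate to be constant, which models item quality. Assumption (A2) covers logit and probit shocks, including scales that differ across customers. Assumption (A3) holds with high probability, for small $\kappa$, if the features are drawn independently from a density bounded below on a convex body in the unit ball.

Our results have two limitations relative to the labeled theory. They need (A3), which cannot simply be dropped (Sec. 7). They also treat $r$ and $K$ as fixed, and our constants grow at least exponentially in them. The leading term in Theorem 3.2 involves no such constant.

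*Algorithm.* List each assortment in uniformly random order $J=(J_1,\dots,J_K)$, and let $Y_l$ indicate that $J_l$ was chosen. Split the data into five equal batches. Write $\widehat{\mathbb E}$ for the average over a batch, with a superscript naming the batch when needed. Each batch gives a matrix of joint rejections,

$$M=n^2\,\widehat{\mathbb E}\big[Y_1e_{J_2}e_{J_3}^T\big]\in\mathbb R^{n\times n}.$$

On $\mathbb R^n$ let $\langle a,a'\rangle_n=a\cdot a'/n$, with norm $\|\cdot\|_n$. For a function of $K$ vectors in $\mathbb R^r$, let $\nabla_{lk}$ denote the $r\times r$ matrix of mixed derivatives, with rows indexed by argument $l$ and columns by argument $k$. Put

$$\theta=\min\Big\{\kappa,\frac1{2(Kr+r+4)}\Big\},\qquad h=\epsilon^\theta,\qquad q=\lceil2/\theta\rceil .$$

For $z\in(\mathbb R^r)^K$, let $\psi(z)$ list the monomials of degree at most $q$, and let $w(z)=\prod_l(16-|z_l|^2)_+^3$. The constants $N,\omega,s,c_1,C_1$ below are fixed in Sec. 9.

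---

**ALGORITHM 1:** Features from Anonymous Choices

1. *Neighbors.* Let $\widetilde G$ be the best rank-$N$ approximation of $M^{(1)}$, with entries clipped to $[0,1]$. Let $H=M^{(2)}\widetilde G^T/n$, with rows $H_j$. Set
$$\mathcal N_k=\{j:\|H_j-H_k\|_n\le\omega\},\qquad a_k=\frac n{|\mathcal N_k|}\mathbf 1_{\mathcal N_k}-\frac n{|\mathcal N_1|}\mathbf 1_{\mathcal N_1}.$$

2. *Chart.* Find items $k_1,\dots,k_r$ such that the matrix $\widehat\Gamma=(a_{k_p}^TM^{(3)}a_{k_{p'}}/n^2)_{p,p'}$ has all singular values in $[c_1s^2,C_1s^2]$. Let $\hat\xi_j\in\mathbb R^r$ be row $j$ of $M^{(4)}[a_{k_1},\dots,a_{k_r}]/n$.

3. *Regression.* For a center $\eta\in(\mathbb R^r)^K$, put $\hat z=((\hat\xi_{J_1},\dots,\hat\xi_{J_K})-\eta)/h$, and let $\hat\beta$ minimize $\widehat{\mathbb E}^{(5)}[w(\hat z)(Y_l-\beta\cdot\psi(\hat z))^2]$. Denote by $\widehat Q_l(\eta)$, $\widehat\nabla Q_l(\eta)$ and $\widehat\nabla_{kk'}Q_l(\eta)$ the value and derivatives at $\eta'=\eta$ of $\hat\beta\cdot\psi((\eta'-\eta)/h)$. Compute these as needed.

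4. *Integration.* Let $o=\hat\xi_1$ and
$$\widehat R(\xi)=\big[(\widehat\nabla_{32}Q_1)^{-1}\,\widehat\nabla_{31}Q_2\big](\xi,o,\dots,o).$$
Join two of the points $\hat\xi_j$ by a segment if they are within distance $h$. For each $j$, take a path from $o$ to $\hat\xi_j$ with the fewest segments.

**output:** $\hat x_j$, a Riemann sum of mesh $\epsilon^2$ for $\int\widehat R(\xi)\,d\xi$ along that path.

---

If any step is undefined, the output is zero. For fixed $r$ and $K$, the number of arithmetic operations is polynomial in $n$ and $T$.

## 3. MAIN RESULT

Our bounds depend on the problem as follows.

— *Observations per item.* The error is governed by $T/n$.

— *Number of types.* This does not enter, and may be infinite.

— *Size of choice sets.* Any fixed $K\ge3$ is allowed.

All three theorems assume (A1)–(A3), $K\ge3$, and

$$Cn\log n\le T\le n^2\log n. \tag{2}$$

The upper limit parallels the one in Kallus and Udell [2016].

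THEOREM 3.1. *With probability at least $1-1/n$, there are a matrix $B$ with $\|B\|,\|B^{-1}\|\le C$ and a vector $b$ such that the output of Algorithm 1 satisfies*

$$\max_j|B\hat x_j+b-x_j|\le C\sqrt{\frac{n\log n}{T}}.$$

Let $\dot\ell_{tj}$ be the gradient in $x_j$ of the log-probability of the anonymous record $(S_t,j_t)$, and let $\mathcal I_j=\mathbb E[\dot\ell_{tj}\dot\ell_{tj}^T]$. This is the Fisher information per record for an oracle that knows the population and every item but $j$.

THEOREM 3.2. *Fix $\tau\in(0,1)$, allow constants to depend on it, and let $T'=\lfloor(1-\tau)T\rfloor$. There is a polynomial-time estimator $\hat x^+$ such that, with probability at least $1-1/n$, for one pair $B,b$ as above and all $j$,*

$$B\hat x_j^++b-x_j=\frac1{T'}\sum_{t=1}^{T'}\mathcal I_j^{-1}\dot\ell_{tj}+O(\epsilon^{3/2}).$$

*In particular, if $T/(n\log^3n)\to\infty$, then $(T'\mathcal I_j)^{1/2}(B\hat x_j^++b-x_j)$ converges in law to $N(0,I)$.*

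An *$L$-period policy* offers one customer $L$ nonempty assortments in turn. They may have any size, and each may depend on the customer's earlier choices. The customer keeps the same tastes and draws new shocks each period.

THEOREM 3.3. *In the logit case, one can compute in polynomial time features $\hat x_j$ and a taste distribution $\hat\nu$ such that the following holds with probability at least $1-1/n$. For every $L$ and every $L$-period policy, the joint laws of a random customer's choices under the fitted and true models are within $C\,2^L\epsilon^c$ in total variation.*

The case $L=1$ covers all assortments at once. Larger $L$ shows that a firm can learn how to respond to a customer's history without ever having seen one.

## 4. PROOF OF MAIN RESULT

By (2), we may take $\epsilon$ small and $n$ large, and $1/n\le\epsilon^2$. "With high probability" means with probability at least $1-n^{-A}$, where the constant $A$ can be made as large as we wish by enlarging $C$. We take union bounds over polynomially many such events, each conditional on the preceding batches. The analysis needs only that each batch holds a constant fraction of the data.

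Let $\phi$ be a fixed function of one record, with $|\phi|\le1$. Hoeffding's and Bernstein's inequalities give, with high probability,

$$|\widehat{\mathbb E}\phi-\mathbb E\phi|\le C\sqrt{\log n/T}\le C\epsilon^2, \tag{3}$$

$$n\,|\widehat{\mathbb E}\phi-\mathbb E\phi|\le C\epsilon\quad\text{if $\phi$ vanishes unless a given item is offered.} \tag{4}$$

Drawing $J_1,\dots,J_K$ with replacement changes their law by $O(1/n)=O(\epsilon^2)$ in total variation. The same holds conditionally on one or two of them. We use this without further comment.

Let $\mathcal B=\mathbb B(0,2)$. For $y\in\mathcal B^K$, let $P_l(y)$ be the probability that a random customer chooses position $l$ from items with features $y_1,\dots,y_K$. The proof rests on three lemmas, proved in Sec. 9.

LEMMA 4.1. *On $\mathcal B^K$ we have $P_l\ge c$, and the derivatives of $P_l$ of any fixed order are $O(1)$. Moreover,*

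$$\nabla_{32}P_1=\nabla_{31}P_2=:W,$$

*where $W(y)$ is symmetric and $cI\preceq W(y)\preceq CI$.*

LEMMA 4.2. *With high probability, the first three batches determine a smooth map $\Phi:\mathcal B\to\mathbb R^r$ whose derivatives of any fixed order are $O(1)$, and for which $|\Phi(y)-\Phi(y')|\ge c|y-y'|$. Put $\xi_j=\Phi(x_j)$ and $\Delta_j=\hat\xi_j-\xi_j$. Then:*

*(i) With high probability, $\max_j|\Delta_j|\le C\epsilon$.*

*(ii) For any vectors $v_j$ of norm at most 1 determined by the first three batches, with high probability $|\frac1n\sum_jv_j\cdot\Delta_j|\le C\epsilon^2$.*

By the inverse function theorem, $\Psi=\Phi^{-1}$ also has bounded derivatives of any fixed order. Since $\Phi$ is open and $|\Phi(y)-\Phi(y')|\ge c|y-y'|$,

$$\Phi(\mathbb B(y,t))\supseteq\mathbb B(\Phi(y),ct)\quad\text{whenever }\mathbb B(y,t)\subseteq\mathcal B. \tag{5}$$

So $\Psi$ is defined within a constant distance of $\Phi(\Omega)$. Let $\mathcal U$ be the set of points within $2h$ of $\Phi(\Omega)$, and define

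$$Q_l(\eta)=P_l(\Psi(\eta_1),\dots,\Psi(\eta_K)).$$

LEMMA 4.3. *With high probability, for all $l$ and all $\eta\in\mathcal U^K$, Step 3 estimates $Q_l(\eta)$ and its first and second derivatives with error at most $C\epsilon^{3/2}h^r$.*

The error in Lemma 4.3 is smaller than the error $\epsilon$ in the regressors. This is possible because the regressor errors average out, by Lemma 4.2(ii).

PROOF (THEOREM 3.1). The mixed derivatives in Lemma 4.1 involve two different arguments, so the chain rule produces no second derivatives of $\Psi$:

$$\nabla_{32}Q_1=D\Psi(\eta_3)^T\,W\,D\Psi(\eta_2),\qquad \nabla_{31}Q_2=D\Psi(\eta_3)^T\,W\,D\Psi(\eta_1).$$

The unknown population appears only through $W$, which cancels in the ratio. With $B=D\Psi(o)$,

$$\big[(\nabla_{32}Q_1)^{-1}\nabla_{31}Q_2\big](\xi,o,\dots,o)=B^{-1}D\Psi(\xi). \tag{6}$$

The matrices $B$ and $\nabla_{32}Q_1$ are bounded and have bounded inverses. Lemma 4.3 therefore gives

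$$\widehat R(\xi)=B^{-1}D\Psi(\xi)+O(\epsilon^{3/2}h^r)\quad\text{for all }\xi\in\mathcal U. \tag{7}$$

Next we check the paths. By (A3), every point of $\Omega$ is within $n^{-\kappa}$ of an item. Since $h\ge n^{-\kappa/2}$ and $h\ge\epsilon^{1/2}$, we have $C(n^{-\kappa}+\epsilon)<h/2$. Hence the open balls of radius $h/2$ about the $\hat\xi_j$ cover $\Phi(\Omega)$, and each of them meets it. As $\Phi(\Omega)$ is connected, so is the graph in Step 4. All its segments lie in $\mathcal U$.

On a path with the fewest segments, nonconsecutive vertices are more than $h$ apart. By a volume bound, the path has $O(h^{-r})$ vertices and length $O(h^{1-r})$.

The integral of $D\Psi$ along the path is $\Psi(\hat\xi_j)-\Psi(o)$. Put $b=\Psi(o)$. By (7) and the Lipschitz continuity of $D\Psi$,

$$B\hat x_j+b=\Psi(\hat\xi_j)+O\big(h^{1-r}(\epsilon^{3/2}h^r+\epsilon^2)\big)=\Psi(\hat\xi_j)+O(\epsilon^{3/2}). \tag{8}$$

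Finally, $\Psi(\hat\xi_j)=x_j+O(\epsilon)$ by Lemma 4.2(i). $\square$

*Other observation models.* Theorems 3.1 and 3.2 use the choice rule only through Lemma 4.1, so they hold in two further settings.

The first adds a no-purchase option with utility $\zeta_{t0}$. This is an extra position whose features are frozen at zero, and the proof of Lemma 4.1 is unchanged.

In the second, each record consists of one customer's choices from two disjoint random pairs, $\{J_1,J_2\}$ and $\{J_3,J_4\}$. For $l=1,2$, let $Y_l$ indicate that $J_l$ and $J_4$ were chosen, and let $Y_3,Y_4$ indicate the other two outcomes. The difference of two shocks has an even density $\bar f$, which is at least $\kappa^2$ on $[-4\gamma,4\gamma]$. Lemma 4.1 then holds with

$$W=\mathbb E\big[\bar f(u\cdot(y_1-y_2))\,\bar f(u\cdot(y_3-y_4))\,uu^T\big].$$

## 5. A ONE-STEP SCORING ALGORITHM

To obtain Theorem 3.2 we take one Fisher scoring step with an estimated score, as in adaptive estimation [Bickel 1982]. Run Algorithm 1 on the last $T-T'$ records. In this section $\widehat{\mathbb E}$ averages over the first $T'$.

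For one record, let $\sigma_j$ be the gradient in $\xi_j$ of $\sum_lY_l\log Q_l(\xi_{J_1},\dots,\xi_{J_K})$. It vanishes unless $j$ is offered. Let $\hat\sigma_j$ be the same expression computed from $\widehat Q_l$ and $\widehat\nabla Q_l$ at $(\hat\xi_{J_1},\dots,\hat\xi_{J_K})$. Set

$$\xi_j^+=\hat\xi_j+\big(\widehat{\mathbb E}[\hat\sigma_j\hat\sigma_j^T]\big)^{-1}\widehat{\mathbb E}\hat\sigma_j,\qquad \hat x_j^+=\hat x_j+\widehat R(\hat\xi_j)(\xi_j^+-\hat\xi_j).$$

PROOF (THEOREM 3.2). Let $\mathcal J_j=n\mathbb E[\sigma_j\sigma_j^T]$, which is $O(1)$. We first show that $\mathcal J_j\succeq cI$. Consider the vector

$$V=Y_1\mathbf 1\{J_2=j\}\,(a_{k_p}(J_3))_{p\le r}.$$

The $a_{k_p}$ have bounded entries (Sec. 9), so $n\mathbb E|V|^2\le C$. By the definition (12) of $\Phi$,

$$n\mathbb E[V\sigma_j^T]=D\Phi(x_j)D\Psi(\xi_j)+O(1/n)=I+O(1/n).$$

For a unit vector $v$, Cauchy–Schwarz now gives $1/4\le C\,v^T\mathcal J_jv$.

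By Lemma 4.3, the bound $Q_l\ge c$, and Taylor's theorem,

$$\hat\sigma_j=\sigma_j+\sum_{k\in S}(D_k\sigma_j)\Delta_k+O(\epsilon^{3/2})\mathbf 1\{j\in S\},$$

where $S$ is the assortment and $D_k$ differentiates in $\xi_k$. The middle term is $O(\epsilon)$ and vanishes unless $j\in S$. By (4), applying $n\widehat{\mathbb E}$ or $n\mathbb E$ to it gives the same result up to $O(\epsilon^2)$.

Differentiating $\sum_lQ_l=1$ gives $\mathbb E\sigma_j=0$ and $\mathbb E[D_k\sigma_j]=-\mathbb E[\sigma_j\sigma_k^T]$. Thus $n$ times the mean of the middle term is

$$-\mathcal J_j\Delta_j-\frac1n\sum_{k\ne j}n^2\,\mathbb E[\sigma_j\sigma_k^T]\,\Delta_k .$$

Two given items are offered together with probability $O(n^{-2})$. So the matrices $n^2\mathbb E[\sigma_j\sigma_k^T]$ are bounded, and they are determined by the first three batches. By Lemma 4.2(ii), the last sum is $O(\epsilon^2)$. Using (4) again,

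$$n\widehat{\mathbb E}\hat\sigma_j=n\widehat{\mathbb E}\sigma_j-\mathcal J_j\Delta_j+O(\epsilon^{3/2}),\qquad n\widehat{\mathbb E}\sigma_j=O(\epsilon),\qquad n\widehat{\mathbb E}[\hat\sigma_j\hat\sigma_j^T]=\mathcal J_j+O(\epsilon).$$

It follows that $\xi_j^+-\xi_j=\mathcal J_j^{-1}n\widehat{\mathbb E}\sigma_j+O(\epsilon^{3/2})$. By (7) and (8),

$$B\hat x_j^++b=\Psi(\xi_j^+)+O(\epsilon^{3/2})=x_j+D\Psi(\xi_j)\,\mathcal J_j^{-1}n\widehat{\mathbb E}\sigma_j+O(\epsilon^{3/2}).$$

Substituting $\sigma_j=D\Psi(\xi_j)^T\dot\ell_{tj}$ and $\mathcal J_j=nD\Psi(\xi_j)^T\mathcal I_jD\Psi(\xi_j)$ gives the expansion.

The scores are bounded and the eigenvalues of $\mathcal I_j$ are of order $1/n$, so Lindeberg's theorem applies to the leading term. The normalized remainder is $O(\sqrt{T/n}\,\epsilon^{3/2})=O((n\log^3n/T)^{1/4})$. $\square$

## 6. PREDICTION AND PERSONALIZATION

This section treats the logit case, where $p_1(\delta)=e^{\delta_1}/\sum_{l\le K}e^{\delta_l}$ is the probability of choosing position 1 at mean utilities $\delta$. We need one more lemma, also proved in Sec. 9.

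LEMMA 6.1. *Let $\sum_\alpha d_\alpha\delta^\alpha$ be the Taylor series of $p_1$ at zero. If $K\ge3$, then $\max_{|\alpha|=k}|d_\alpha|\ge c^k$ for every $k\ge1$.*

Run Algorithm 1 on half the data. Take an $\epsilon$-net of $\mathbb B(0,C\gamma)$ with $O(\epsilon^{-r})$ points. On the other half of the data, let $\hat\nu$ be a distribution on the net that minimizes, to within $\epsilon^2$,

$$\widehat{\mathbb E}\Big(Y_1-\int p_1(v\cdot\hat x_{J_1},\dots,v\cdot\hat x_{J_K})\,d\hat\nu(v)\Big)^2. \tag{9}$$

This is a convex quadratic program of polynomial size.

We use the following consequence of (A3), here and in Sec. 9. Suppose $g$ is $O(1)$-Lipschitz on $\Omega^k$, where $k\le K$, and $\sup|g|\ge a$ for some $a\in[Cn^{-\kappa},1]$. Counting the tuples within distance $ca$ of a maximizer gives

$$n^{-k}\sum_{j_1,\dots,j_k}g(x_{j_1},\dots,x_{j_k})^2\ge c\,a^{2+kr}. \tag{10}$$

PROOF (THEOREM 3.3). *Fit on small assortments.* The objective (9) is quadratic in the weights. Applying (3) to each coefficient shows that it is uniformly within $C\epsilon^2$ of its expectation. That expectation is a constant plus the mean squared distance between the fitted probability and $P_1$.

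Let $\nu$ be the true taste distribution. By Theorem 3.1, $u\cdot x_j=(B^Tu)\cdot\hat x_j+u\cdot b+O(\epsilon)$ for bounded $u$. Rounding the law of $B^Tu$ to the net therefore achieves mean squared distance $O(\epsilon^2)$. Hence so does $\hat\nu$.

Let $\nu'$ be the image of $\hat\nu$ under $B^{-T}$. The signed measure $\chi=\nu'-\nu$ is supported in a cube $[-C_0,C_0]^r$, with $C_0\geq1$ constant. The function

$$g(y)=\int p_1(u\cdot y_1,\dots,u\cdot y_K)\,d\chi(u)$$

has mean square $O(\epsilon^2)$ over tuples of items. By (10) and $n^{-\kappa}\le\epsilon^{2\kappa}$, we get $\sup_{\Omega^K}|g|\le C\epsilon^c$.

*Moments.* By (A3), $\Omega$ contains a ball $\mathbb B(y_0,\kappa)$. Fix a unit vector $v$. Since $p_1$ is invariant under a common shift of its arguments,

$$g(y_0+t_1v,\dots,y_0+t_Kv)=\int p_1\big((u\cdot v)\,t\big)\,d\chi(u)=\sum_\alpha d_\alpha t^\alpha\int(u\cdot v)^{|\alpha|}d\chi(u).$$

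This function of $t$ is holomorphic and bounded on a polydisc of constant radius. At the real points of that polydisc it is at most $C\epsilon^c$ in modulus.

We use the two-constants theorem [Ransford 1995] in the following form. If a holomorphic function is bounded by 1 on a disc centered at zero, and by $a\le1$ on its real diameter, then it is bounded by $a^{c}$ on the disc of half the radius. Applying this to one variable at a time bounds our function by $C\epsilon^c$ on the half polydisc, with a smaller $c$. Cauchy's estimates and Lemma 6.1 give

$$\Big|\int(u\cdot v)^kd\chi\Big|\le C^k\epsilon^c\qquad(k\ge1).$$

Polarization writes a monomial of degree $k$ as $1/k!$ times a signed average of powers $(u\cdot v')^k$ with $|v'|\le k$. Since $k^k/k!\le e^k$ and $\chi$ has total mass zero, we obtain $|\int u^\alpha d\chi|\le C^{|\alpha|}\epsilon^c$ for every $\alpha$.

*Arbitrary policies.* Fix a policy and an event concerning the $L$ choices. Let $\pi(u)$ be its probability for a customer with tastes $u$. For complex $u$ with $|\operatorname{Im}u|\le\pi/3$ and any set $S$,

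$$\Big|\sum_{j\in S}e^{u\cdot x_j}\Big|\ge\frac12\sum_{j\in S}|e^{u\cdot x_j}|.$$

So the moduli of the choice probabilities sum to at most 2 in each period. Hence $\pi(u)$ is holomorphic on this region and bounded by $2^L$, whatever the sizes of the assortments.

The region contains a product of Bernstein ellipses for the cube, with a constant parameter $\varrho>1$. Consequently $\pi(u)=\sum_\alpha b_\alpha\mathcal T_\alpha(u/C_0)$, where the $\mathcal T_\alpha$ are products of Chebyshev polynomials and $|b_\alpha|\le2^{L+r}\varrho^{-|\alpha|}$. The coefficients of $\mathcal T_\alpha$ have absolute sum at most $3^{|\alpha|}$. For every $\vartheta\in(0,1)$, therefore,

$$\Big|\int\mathcal T_\alpha(u/C_0)\,d\chi\Big|\le\min\{2,\,C^{|\alpha|}\epsilon^c\}\le2\,(C^{|\alpha|}\epsilon^c)^\vartheta .$$

Choose $\vartheta$ so that $C^\vartheta<\varrho$, and sum over $\alpha$. This gives $|\int\pi(u)\,d\chi|\le C2^L\epsilon^{c\vartheta}$.

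Finally, passing from the model $(\nu',x)$ to $(\hat\nu,\hat x)$ changes each customer's utilities by a common shift plus $O(\epsilon)$. This costs a further $O(L\epsilon)$ in total variation. $\square$

Once the features are known, any identified customer can be learned separately.

COROLLARY 6.2. *Condition on the event in Theorem 3.1. Suppose a logit customer with tastes $u$, $|u|\le\gamma$, makes $T_0$ choices from fresh uniformly random assortments of size $K$. Let $\hat u$ maximize the logit likelihood with features $\hat x_j$ over $\mathbb B(0,C\gamma)$. With probability at least $1-\delta$,*

$$\max_{j,k}\big|\hat u\cdot(\hat x_j-\hat x_k)-u\cdot(x_j-x_k)\big|\le C\Big(\sqrt{\frac{\log(2/\delta)}{T_0}}+\sqrt{\frac{n\log n}T}\Big).$$

PROOF. The claim is trivial unless $T_0\ge C\log(2/\delta)$. Throughout the ball, the Hessian of the average negative log-likelihood dominates $c\,\widehat{\mathbb E}[(\hat x_{J_1}-\hat x_{J_2})(\hat x_{J_1}-\hat x_{J_2})^T]$. By (A3) and Hoeffding's inequality, this dominates $cI$ with probability at least $1-\delta/2$.

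The gradient at $B^Tu$ is an average of bounded independent vectors with mean $O(\epsilon)$. With probability at least $1-\delta/2$, its norm is at most the right side of the claim. Strong convexity gives the same bound on $|\hat u-B^Tu|$, up to a constant, and Theorem 3.1 finishes the proof. $\square$

## 7. LOWER BOUNDS

PROPOSITION 7.1. *Consider the logit case, with $\kappa$ sufficiently small.*

*(i) Under (2), every estimator has an instance satisfying (A1)–(A3) on which, with probability at least $1/2$, $\max_j|B\hat x_j+b-x_j|\ge c\epsilon$ for all invertible $B$ and all $b$. This holds even if every $u_{i_t}$ is observed.*

*(ii) If $K=2$ and $u$ has the same law as $-u$, the law of the data does not depend on the features.*

*(iii) For $r=1$ and any $K$, there are two instances satisfying (A1) and (A2) that generate identically distributed data but whose catalogs are not affinely equivalent. Each catalog consists of three equal groups of items, at locations that do not depend on $n$ or $T$.*

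PROOF. (i) Let $\Omega$ be the unit ball, and let tastes be uniform on $\{\pm e_1,\dots,\pm e_r\}$. Place half the items so that they alone ensure (A3) and include $0,e_1,\dots,e_r$. Put the rest at zero. For each $k$ in the second half, let instance $k$ move item $k$ to $c_0\epsilon e_1$.

The Kullback–Leibler divergence of instance $k$ from the unperturbed instance is at most $T(K/n)c_0^2\epsilon^2/8=Kc_0^2(\log n)/8$. For small $c_0$, Fano's inequality shows that any guess of $k$ fails with probability at least $1/2$ on some instance.

It remains to show that no output has error at most $\delta=c_0\epsilon/7$ on two instances $k\ne k'$. Otherwise there are points $y_j$ within $\delta$ of catalog $k$, and an affine map $y\mapsto Ay+a$ taking them to within $\delta$ of catalog $k'$. The items at $0,e_1,\dots,e_r$ force $\|A\|\le2$. Comparing item $k'$ with the fixed item at zero then gives $c_0\epsilon\le2\delta\|A\|+2\delta\le6\delta$, a contradiction.

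(ii) Each item of each pair is chosen with probability $1/2$.

(iii) Place the groups at $0,1,z$, with $z\in(0,1)$ irrational, and let $u$ be uniform on $[-1,1]$. Given $u$, each choice probability is one of finitely many rational functions evaluated at $(e^u,e^{zu})$. Take a basis of the span of these rational functions, a span that contains the constants. Let $g_z(u)$ be the vector of basis functions evaluated at $(e^u,e^{zu})$.

Because $z$ is irrational, $e^u$ and $e^{zu}$ satisfy no polynomial identity. So $\int_{-1}^1g_zg_z^T\,du$ is invertible. By continuity, for $z'$ near $z$ the equation

$$\int_{-1}^1g_{z'}(u)\big(\tfrac12+\beta\cdot g_{z'}(u)\big)\,du=\int_{-1}^1\tfrac12\,g_z(u)\,du$$

has a solution $\beta$, which tends to zero as $z'\to z$. For $z'\ne z$ close enough, $\frac12+\beta\cdot g_{z'}$ is a probability density bounded below by $1/4$. With this taste density, the catalog $(0,1,z')$ has the same choice probabilities as the original instance. $\square$

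## 8. CONCLUSION

In a low-rank choice model with a rich catalog, customer identities are not needed to learn the shared structure. Anonymous choices among three items recover the latent features at the optimal rate, with no parametric assumption on tastes or shocks. Under logit shocks they also determine how to personalize. It remains open whether the sample threshold in (2) can be made polynomial in the rank, and what the best exponent in Theorem 3.3 is.

## 9. PROOFS OF PRELIMINARY LEMMAS

PROOF (LEMMA 4.1). Fix a type, with tastes $u$, shock distribution $F$ and density $f$. Put $\delta_k=u\cdot y_k\in[-2\gamma,2\gamma]$. Position $l$ is chosen with probability

$$p_l(\delta)=\int f(z)\prod_{k\ne l}F(z+\delta_l-\delta_k)\,dz .$$

By (A2) we may differentiate under the integral, and derivatives of any fixed order are bounded. After a shift of $z$,

$$\partial_3\partial_2p_1=\partial_3\partial_1p_2=\int\prod_{k\le3}f(z-\delta_k)\prod_{k>3}F(z-\delta_k)\,dz=:\lambda(\delta).$$

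For $z\in[0,1]$, each $f(z-\delta_k)$ and each $F(z-\delta_k)$ is at least $\kappa$. Hence $\lambda\ge\kappa^K$, and likewise $p_l\ge\kappa^K$. Averaging over types gives $W=\mathbb E[\lambda\,uu^T]$, and (A1) completes the proof. $\square$

PROOF (LEMMA 4.2). Let $G(y,z)$ be the average of $P_1(x_{j_1},y,z,x_{j_4},\dots,x_{j_K})$ over all $j_1,j_4,\dots,j_K$. We also write $G$ for the matrix $(G(x_j,x_k))_{j,k}$, and $G_j$ for its rows. The mixed Hessian $W_G(y,z)$ of $G$ is an average of values of $W$. Integrating it along two segments gives

$$G(y,z)-G(y,z')-G(y',z)+G(y',z')=(y-y')^T\,\overline W\,(z-z'), \tag{11}$$

where $\overline W$ is the average of $W_G$ over $[y',y]\times[z',z]$. In particular, $cI\preceq\overline W\preceq CI$.

We choose $c_1$ and $C_1$ first, then $s$, then $\omega$, then $N$, and last the constant in (2). Until $s$ is fixed, unnamed constants do not depend on it.

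*Neighbors.* This step adapts spectral truncation [Chatterjee 2015] and neighborhood smoothing [Zhang et al. 2017].

The summands defining $M$ have norm at most $n^2$, and both of their matrix second moments have norm at most $n^3$. The matrix Bernstein inequality [Tropp 2012, Thm. 1.6] therefore gives, with high probability,

$$\|M-\mathbb EM\|\le C\big(\sqrt{n^3\log n/T}+n^2\log n/T\big)\le Cn\epsilon .$$

The matrix $\mathbb EM-G$ has entries $O(1/n)$ off the diagonal and $O(1)$ on it. So $\|M-G\|\le Cn\epsilon$.

Partition the unit ball into at most $N$ cells of diameter $O(N^{-1/r})$, and replace each row of $G$ by a representative from its cell. This gives a matrix $G'$ of rank at most $N$ with $\|G'-G\|_F\le CnN^{-1/r}$. Let $M'$ be the best rank-$N$ approximation of $M^{(1)}$. Its optimality implies

$$\|M'-G\|_F^2-\|G'-G\|_F^2\le2\langle M^{(1)}-G,M'-G'\rangle\le Cn\epsilon\sqrt N\,\big(\|M'-G\|_F+\|G'-G\|_F\big).$$

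Clipping cannot increase the error, so $\|\widetilde G-G\|_F/n\le C(N^{-1/r}+\sqrt N\epsilon)$.

By (4), $H_{jl}=\langle G_j,\widetilde G_l\rangle_n+O(\epsilon)$ for all $j,l$. Thus $\|H_j-H_k\|_n$ is within $C(N^{-1/r}+\sqrt N\epsilon)$ of

$$d(j,k)=\Big(\frac1n\sum_l\langle G_j-G_k,G_l\rangle_n^2\Big)^{1/2}\le C|x_j-x_k| .$$

Suppose $|x_j-x_k|\ge s^3$. By (11), the values of $G(x_j,\cdot)-G(x_k,\cdot)$ at $x_j$ and $x_k$ differ by at least $cs^6$. By (10), $\|G_j-G_k\|_n^2$ is then bounded below in terms of $s$. The values of $y\mapsto\langle G_j-G_k,(G(y,x_l))_l\rangle_n$ at $x_j$ and $x_k$ differ by exactly $\|G_j-G_k\|_n^2$. A second use of (10) gives $d(j,k)\ge3\omega$ for some $\omega=\omega(s)>0$.

Choose $N$, and then $\epsilon$, so that $C(N^{-1/r}+\sqrt N\epsilon)\le\omega/2$. Then every item of $\mathcal N_k$ is within $s^3$ of $x_k$, and every item within $c\omega$ of $x_k$ belongs to $\mathcal N_k$. By (A3), the entries of each $a_k$ are bounded in terms of $s$.

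*Anchors.* For a tuple $k_1,\dots,k_r$, let $Z$ have columns $x_{k_p}-x_1$. By (3), once $\epsilon$ is small,

$$\widehat\Gamma_{pp'}=G(x_{k_p},x_{k_{p'}})-G(x_{k_p},x_1)-G(x_1,x_{k_{p'}})+G(x_1,x_1)+O(s^3).$$

If $\|Z\|=O(s)$, then (11) gives $\widehat\Gamma=Z^TW_G(x_1,x_1)Z+O(s^3)$.

We first show that some tuple passes the test in Step 2. The set $\Omega\cap\mathbb B(x_1,s)$ contains a ball of radius $\kappa s$. Given any proper affine subspace, that ball has a point at distance at least $\kappa s$ from it, and some item lies within $\kappa s/2$ of that point. Choosing items successively gives columns of norm at most $2s$ with $|\det Z|\ge(\kappa s/2)^r$. All singular values of $Z$ are then of order $s$. For suitable $c_1,C_1$ and all small $s$, this tuple passes.

Conversely, take any tuple that passes. The diagonal of $\widehat\Gamma$ and (11) force $\|Z\|\le Cs$. The lower bound on the singular values of $\widehat\Gamma$ then forces $\|Z^{-1}\|\le C/s$.

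*The chart.* Define

$$\Phi(y)=\Big(\frac1n\sum_kG(y,x_k)\,a_{k_p}(k)\Big)_{p=1,\dots,r}. \tag{12}$$

Taylor expansion in the second argument of $G$ gives $D\Phi(y)=Z^TW_G(y,x_1)+O(s^2)$, uniformly on $\mathcal B$. Hence $Z^{-T}D\Phi(y)=W_G(y,x_1)+O(s)$. Fix $s$ small enough that $v^TZ^{-T}D\Phi(y)v\ge c|v|^2$ for all $v$. Integrating along a segment,

$$(y-y')^TZ^{-T}\big(\Phi(y)-\Phi(y')\big)\ge c|y-y'|^2 .$$

Now that $s$ is a constant, this proves the lower Lipschitz bound. The derivative bounds follow from Lemma 4.1.

Finally, coordinate $p$ of $\hat\xi_j$ is $n\widehat{\mathbb E}^{(4)}[Y_1\mathbf 1\{J_2=j\}a_{k_p}(J_3)]$. Its conditional mean is coordinate $p$ of $\xi_j$, up to $O(1/n)$. So (4) gives (i). Also,

$$\frac1n\sum_jv_j\cdot\hat\xi_j=\widehat{\mathbb E}^{(4)}\Big[Y_1\sum_pv_{J_2,p}\,a_{k_p}(J_3)\Big]$$

is an average of bounded terms, so (3) gives (ii). $\square$

PROOF (LEMMA 4.3). Fix $l$ and $\eta$. The normal equations are $\widehat A\hat\beta=\hat g$, where $\widehat A=\widehat{\mathbb E}^{(5)}[(w\psi\psi^T)(\hat z)]$ and $\hat g=\widehat{\mathbb E}^{(5)}[Y_l\,(w\psi)(\hat z)]$. For $J\in\{1,\dots,n\}^K$, put $\xi_J=(\xi_{J_1},\dots,\xi_{J_K})$ and $z_J=(\xi_J-\eta)/h$. Define

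$$A=n^{-K}\sum_J(w\psi\psi^T)(z_J),\qquad g=n^{-K}\sum_JQ_l(\xi_J)\,(w\psi)(z_J).$$

*Noise.* Let $\phi$ be an entry of $w\psi$. It is a fixed $C^2$ function with compact support. By (3) and Taylor's theorem, the corresponding entry of $\hat g-g$ equals

$$\frac1h\sum_{k=1}^K n^{-K}\sum_JQ_l(\xi_J)\,\nabla_k\phi(z_J)\cdot\Delta_{J_k}+O(\epsilon^2h^{-2}).$$

The double sum has the form $\frac1n\sum_jv_j\cdot\Delta_j$, with bounded $v_j$ determined by the first three batches. By Lemma 4.2(ii), it is $O(\epsilon^2)$. The same argument applies to $\widehat A-A$, so

$$\|\widehat A-A\|+|\hat g-g|\le C\epsilon^2h^{-2}. \tag{13}$$

All four quantities are $O(1/h)$-Lipschitz in $\eta$. A union bound over an $\epsilon^2$-net of $\mathcal U^K$, which has polynomial size, makes (13) uniform in $\eta$.

*Conditioning.* We claim that $A\succeq ch^{Kr}I$. For each $k$, choose $y_k\in\Omega$ with $|\Phi(y_k)-\eta_k|\le2h$. By (A3) and (5), the set $\Phi(\Omega)\cap\mathbb B(\eta_k,3h)$ contains a ball of radius $ch$. In the variable $z$, the product of these balls is a product of balls of constant radius within $\{\max_k|z_k|\le3\}$.

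Let $\beta$ be a unit vector. By compactness, $|\beta\cdot\psi|\ge c$ somewhere on any such product. The point in question corresponds to some $y^*\in\Omega^K$. Every tuple of items within distance $ch$ of $y^*$, for small $c$, has $|\beta\cdot\psi(z_J)|\ge c$ and $w(z_J)\ge1$. Since $ch\ge n^{-\kappa}$, (A3) shows that these tuples form a fraction at least $ch^{Kr}$ of all tuples. This proves the claim. By (13) and the choice of $\theta$, also $\widehat A\succeq ch^{Kr}I$.

*Bias.* Let $\beta^*$ list the Taylor coefficients of $z\mapsto Q_l(\eta+hz)$ up to degree $q$. Then $|\beta^*|\le C$. On the support of $w$, the Taylor remainder is $O(h^{q+1})=O(\epsilon^2)$. Hence $|g-A\beta^*|\le C\epsilon^2$, and

$$|\hat\beta-\beta^*|\le\|\widehat A^{-1}\|\,|\hat g-\widehat A\beta^*|\le C\epsilon^2h^{-Kr-2}.$$

Passing to derivatives of order at most two costs a factor $O(h^{-2})$. By the choice of $\theta$, we have $\epsilon^2h^{-Kr-4}\le\epsilon^{3/2}h^r$. $\square$

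PROOF (LEMMA 6.1). Let $\varphi(y)=p_1(y,0,\dots,0)=e^y/(e^y+K-1)$, with Taylor coefficients $\varphi_k=d_{(k,0,\dots,0)}$. Since $\varphi_1>0$, we may take $k\ge2$.

We have $\partial_2\partial_3p_1=2p_1p_2p_3$. At $(y,0,\dots,0)$ this equals $(\varphi''+\varphi')/(K-1)^2$. Comparing coefficients of $y^{k-2}$,

$$(K-1)^2\,d_{(k-2,1,1,0,\dots,0)}=k(k-1)\varphi_k+(k-1)\varphi_{k-1}.$$

It therefore suffices to show that $|\varphi_k|+|\varphi_{k-1}|\ge c^k$.

First, this sum is never zero. We have $\varphi^{(k)}=E_k(\varphi)$, where $E_1(t)=t(1-t)$ and $E_k=t(1-t)E_{k-1}'$. By Rolle's theorem and induction, $E_k$ has degree $k+1$ and $k+1$ simple roots in $[0,1]$. So $E_{k-1}$ and $E_k$ cannot both vanish at $\varphi(0)=1/K$.

Second, $\varphi$ is meromorphic, with simple poles of residue 1. The poles nearest zero are $y_*=\log(K-1)+\pi\mathrm i$ and its conjugate. Subtracting their principal parts gives

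$$\varphi_k=-2\operatorname{Re}\,(y_*^{-k-1})+o(|y_*|^{-k}).$$

Because $y_*$ is not real, $|\operatorname{Re}z|+|\operatorname{Re}(y_*z)|\ge c|z|$ for every complex $z$. So $|\varphi_k|+|\varphi_{k-1}|\ge c|y_*|^{-k}$ for all large $k$. The first observation covers the finitely many remaining $k$. $\square$
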